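# Unspecified distributions in the disorder problem: a Vapnik–Chervonenkis dichotomy

Claude

*Autonomous unpublished manuscript*

**Abstract.** A sequence of independent observations changes its distribution at a geometric moment with parameter $q$, and this moment is to be detected with precision $d$. Neither distribution is known. It is only assumed that the level sets of their likelihood ratio belong to a given pointwise measurable class. If the class has finite Vapnik–Chervonenkis dimension, then one stopping rule attains with precision $(1+\varepsilon)d+O(1)$ the success probability that a fully informed observer attains with precision $d$. This holds as $q\to0$, uniformly over $d\le\exp(c\sqrt{\log(1/q)})$ and over all pairs whose informed success probability exceeds a certain constant below one. If the dimension is infinite, no rule is better in the worst case than ignoring the data. For monotone likelihood ratios and unchanged precision, the minimax ratio of the two success probabilities is found exactly for $d=0$, and asymptotically, with its sharp constant, for every fixed $d\ge1$.

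## 1 Introduction

The subject of this paper is Bayesian detection of a disorder, a theory which goes back to Shiryaev [18]. Bojdecki [4] proposed to maximize the probability of stopping within distance $d$ of the disorder moment $\theta$. Later studies of criteria of this kind include Pollak and Krieger [12], Moustakides [11], and Tajer and Heydari [19].

In quality control or network monitoring the distributions before and after the change are seldom available. Sarnowski and Szajowski [17] allowed finitely many Markov kernels on each side of the change and reduced Bojdecki's problem to optimal stopping of a posterior process. Their solution describes the optimal rule. It does not say how much is lost against an observer who is told the distributions.

For other criteria much is known about this loss. Gordon and Pollak [8] constructed rank procedures that are nearly optimal at a chosen alternative. Puchkin and Shcherbakova [14] bounded the delay in terms of the complexity of a class of scores, and Ramdas [15] characterized detectability in i.i.d. models. Closest to the present work are Saha and Ramdas [16] and Bhattacharyya and Ramdas [2], who attain the first-order optimal delay with both distributions unknown. The result of [2] covers every pair with positive finite Kullback–Leibler divergence. In these optimality results the limit is taken for a given pair, so they do not tell an observer who is ignorant of the pair whether the asymptotic regime has been reached.

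We ask when the informed observer can be matched *uniformly* over the pairs. The pre-change distribution is arbitrary, and the level sets of the likelihood ratio lie in a pointwise measurable class $\mathcal A$. Let $V_d$ be the informed success probability and $q$ the parameter of the geometric law of $\theta$.

* If $\mathcal A$ has finite Vapnik–Chervonenkis (VC) dimension, one rule stops in $[\theta,\theta+(1+\varepsilon)d+C]$ with probability at least $1-C(1-V_d)^{1+c}-o(1)$ as $q\to0$. This is uniform over all pairs and all $d\le\exp(c\sqrt{\log(1/q)})$. No moment, smoothness or separation condition is imposed. If the dimension is infinite, the data are useless in the worst case (Theorem 1 and Lemma 2).
* For exponential tilts of an unknown distribution by a known finite-dimensional statistic, the same bound holds whenever $q(d+1)\to0$, with a rule that depends on $d$ (Corollary 1).
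* For monotone likelihood ratios and an unchanged window we find the largest fraction of $V_d$ that can be guaranteed. For $d=0$ a record rule is exactly minimax, and the fraction tends to $0.2815\ldots$ as $q\to0$ (Theorem 2). For fixed $d\ge1$ the fraction is asymptotic to $(d+1)!\,\big(d\log\log(1/q)/\log(1/q)\big)^d$ (Theorem 3).

Several tools are borrowed. The form of the dichotomy and the net theorem come from learning theory [3]. Normalizing a score by its sample mean is a device of conformal e-testing [21]. The reduction to ranks by Ramsey's theorem follows [10, 6], and it leads to a stopping problem akin to that of Presman and Sonin [13]. The rule in Theorem 3 modifies Fisher's combination of $p$-values, whose Bahadur optimality is due to Littell and Folks [9]. Unlike [17], we treat only independent observations, and we do not address computational cost.

Section 2 describes the model. Section 3 shows that finite dimension is necessary. The estimator is constructed in Section 4, and the theorems are proved in Section 5. Quoted facts and the technical part of Theorem 3 are placed in the Appendix.

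## 2 Description of the model

### 2.1 Basic notations

Let $(\mathbb E,\mathcal B)$ be a measurable space, and write $Ph=\int h\,dP$. For probability measures $P,Q$ let $g:\mathbb E\to[0,\infty]$ be the likelihood ratio, that is, the density of $Q$ divided by the density of $P$ with respect to $P+Q$.

The *trace* of a set $B$ on points $x_1,\dots,x_N$ is $\{i:x_i\in B\}$. A class $\mathcal A\subset\mathcal B$ *shatters* the points if it produces all $2^N$ traces. Its VC dimension is the supremum of such $N$. Throughout, $\mathcal A$ is *pointwise measurable*: it contains a countable class $\mathcal A_0$ such that every member of $\mathcal A$ is a pointwise limit of members of $\mathcal A_0$. The two classes then have the same traces. Put
$$\mathcal P(\mathcal A)=\big\{(P,Q):\ \text{for each }t\in(0,\infty),\ \{g>t\}\text{ equals a member of }\mathcal A\ \ (P+Q)\text{-a.e.}\big\}.$$

Upper half-lines give all pairs with nondecreasing likelihood ratio, and intervals give all pairs with unimodal likelihood ratio. A class of finite dimension also covers all pairs with $g=\psi(v)$, where $\psi$ is an unknown nondecreasing function and $v$ is an unknown element of a given finite-dimensional space of functions [20, Section 2.6]. This includes all pairs of nondegenerate Gaussian laws on a given Euclidean space.

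### 2.2 Change point problem

Let $\mathbf P(\theta=\nu)=qp^{\nu-1}$ for $\nu\ge1$, where $p=1-q\in(0,1)$. Given $\theta$, the observations $X_1,X_2,\dots$ are independent, with law $P$ for $n<\theta$ and law $Q$ for $n\ge\theta$. We write $\mathbf P_\nu$ for the law given $\theta=\nu$, and $\mathbf P_\infty$ for the law without a change. A *rule* is a stopping time of the observations, possibly randomized and possibly infinite.

For $d\in\{0,1,2,\dots\}$ the *informed value* is
$$V_d=V_d(P,Q)=\sup_\tau\mathbf P(|\theta-\tau|\le d),$$
where $\tau$ may depend on $P$ and $Q$. We look for one rule which competes with $V_d(P,Q)$ for all $(P,Q)\in\mathcal P(\mathcal A)$ at once.

## 3 Existence of solution

The first lemma bounds the success of any rule, informed or not. In it the post-change observations may have any joint law, provided they are independent of $\theta$ and of the earlier observations.

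**Lemma 1.** *Let $\Lambda_j$ be the likelihood ratio of $(X_\theta,\dots,X_{\theta+j-1})$ with respect to $P^{\otimes j}$, and let $I$ be a finite set of integers smaller than $j$. For every rule $\tau$ and every $y>0$,*
$$\mathbf P(\tau-\theta\in I)\le|I|\,qy+\mathbf P(\Lambda_j>y).$$

*Proof.* The event $\{\tau-\nu\in I\}$ is decided by time $\nu+j-1$. Hence $\mathbf P_\nu(\tau-\nu\in I,\ \Lambda_j\le y)\le y\,\mathbf P_\infty(\tau-\nu\in I)$. Multiply by $qp^{\nu-1}\le q$ and sum over $\nu$. ∎

The next lemma shows that a solution can exist only in finite dimension. Its bound is the success probability of the constant rule $\tau=D+1$.

**Lemma 2.** *Let $\mathcal A$ have infinite VC dimension. For every $q$, every integer $D\ge0$ and every rule $\tau$,*
$$\inf\big\{\mathbf P(|\theta-\tau|\le D):\ (P,Q)\in\mathcal P(\mathcal A),\ V_0(P,Q)=1\big\}\le1-p^{2D+1}.$$

*Proof.* Take a shattered set $F$ of $2N$ points and a uniformly random subset $S$ of size $N$. Let $P$ be uniform on $S$ and $Q$ uniform on $F\setminus S$. This pair belongs to $\mathcal P(\mathcal A)$ and has $V_0=1$.

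Fix $T$ and average over $S$. Given $\theta$, the law of $(X_1,\dots,X_T)$ is invariant under permutations of $F$, and a repeated value has probability at most $T^2/N$. This law is therefore within $T^2/N$, in total variation, of the uniform law on tuples of distinct points, which does not depend on $\theta$. So the average success probability is at most
$$\sup_n\mathbf P(|\theta-n|\le D)+T^2/N+\mathbf P(\theta>T-D).$$
The supremum equals $1-p^{2D+1}$. Let $N\to\infty$ and then $T\to\infty$. ∎

## 4 Construction of the disorder moment estimator

Let $\mathcal A$ have VC dimension at most $k$, where $1\le k<\infty$, and let $\varepsilon>0$. Put
$$\eta=\frac{\min(\varepsilon,1)}{12},\qquad\lambda=\frac1{1+\eta},\qquad\kappa=\frac{\eta^2}{20k},\qquad r=\Big\lceil\frac{4(k+3)}\kappa\Big\rceil,\qquad c_0=\frac\eta{10\sqrt k}.$$
In this section $n$ is large. How large it must be, and the rate of every $o(1)$, depend only on $k$ and $\varepsilon$.

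The estimator combines two tests. Observations whose likelihood ratio exceeds a small power of $n$ are only counted, and $r$ of them suffice for an alarm. Below that level the likelihood ratio is approximated by one of at most $n^\eta$ step functions.

### 4.1 Functions and statistics

Let $M=M_n=\lceil\exp(c_0\sqrt{\log n})\rceil$ and $\gamma_i=(1+\eta)^i/M$ for $i\ge0$. Let $t_1<\dots<t_J$ list the numbers $e^{-\gamma_i}$ with $\gamma_i\le2\log M$ together with the numbers $e^{\gamma_i}$ with $\gamma_i\le\kappa\log n$. Then
$$M^{-2}\le t_1\le M^{-1},\qquad n^{\kappa/2}\le t_J\le n^\kappa,\qquad J\le5\eta^{-1}\log M.$$
Put $I_0=[0,t_1]$ and $I_j=(t_j,t_{j+1}]$ for $1\le j<J$. Let $v_j$ be the point of the closure of $I_j$ nearest to $1$. For $y\in I_j$ we have
$$\frac{y^{1+\lambda}}{v_j}+v_j-y-y^\lambda=\frac{(y-v_j)(y^\lambda-v_j)}{v_j}\le\frac1M.\tag{1}$$
Indeed, on $I_0$ the fraction is at most $v_0\le1/M$. On the interval containing $1$ it is at most $(e^{1/M}-1)^2$. On every other interval $v_j$ lies between $y$ and $y^\lambda$, so the fraction is not positive.

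For $1\le j<J$ put
$$a_j=\max(1,t_{j+1}),\qquad N_j=\lceil M^8a_j^4\rceil\le n/2.$$
For each trace of $\mathcal A$ on $X_1,\dots,X_{N_j}$ choose the first member of $\mathcal A_0$, in a fixed enumeration, with that trace. Call the resulting family $\mathcal A_j$. Let $\mathcal H_n$ consist of the functions
$$h=\max\big(v_0,\ v_1\mathbb I_{B_1},\dots,v_{J-1}\mathbb I_{B_{J-1}}\big),\qquad B_j\in\mathcal A_j.\tag{2}$$
They satisfy $M^{-2}\le h\le v_{J-1}=t_J^\lambda$. The nonzero numbers $\log a_j$ form a geometric progression, so $\sum_j\log a_j\le\kappa(1+\eta)\eta^{-1}\log n$. By Sauer's lemma (F1 in the Appendix),
$$\log|\mathcal H_n|\le k\sum_j(9\log M+4\log a_j)\le\frac{45k}\eta\log^2M+\frac{4k\kappa(1+\eta)}\eta\log n\le\eta\log n.\tag{3}$$

Let $\bar h$ be the mean of $h(X_i)$ over $n/2<i\le n$. For $1\le w\le M_n$ we say that there is an *alarm at $(n,w)$* if at least one of the following holds.

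* **(T1)** Some $B\in\mathcal A$ contains at least $r$ of the last $w$ observations and at most $n^{1-\kappa/3}$ of $X_1,\dots,X_n$.
* **(T2)** Some $h\in\mathcal H_n$ satisfies $\prod_{i=n-w+1}^n\big(h(X_i)/\bar h\big)\ge n^{1+3\eta}$.

For small $q$ define
$$\tau^*=\inf\{n\ge q^{-1/2}:\text{ there is an alarm at }(n,w)\text{ for some }w\le M_n\}.\tag{4}$$
This rule does not depend on $P$, $Q$ or $d$.

### 4.2 Behaviour before and after the change

**Lemma 3.** *Uniformly in $P$, $\ \mathbf P_\infty(\tau^*<\infty)=O(q^{\eta/2})$.*

*Proof.* Fix $(n,w)$. Under $\mathbf P_\infty$ we may condition on the sample and put it in uniformly random order. A trace with at most $n^{1-\kappa/3}$ elements covers $r$ given positions with probability at most $n^{-\kappa r/3}$. Hence (T1) has probability at most
$$(n+1)^k(Mn^{-\kappa/3})^r\le(n+1)^kn^{-\kappa r/4}\le n^{-2}.$$

For (T2), condition on the observations with $i\le n/2$, which fixes $\mathcal H_n$. By exchangeability of the remaining observations and Maclaurin's inequality (F3), each product in (T2) has expectation at most $1$. By Markov's inequality and (3), (T2) has probability at most $n^{-1-2\eta}$. It remains to sum over $w\le M_n\le n^\eta$ and $n\ge q^{-1/2}$. ∎

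Put $A=\{g>t_J\}$. We call one of the last $w$ observations a *hit* if it lies in $A$.

**Lemma 4.** *Let $(P,Q)\in\mathcal P(\mathcal A)$ and $w\le M_n$. Let $X_1,\dots,X_n$ be independent, with law $P$ for $i<n-w$, an arbitrary law for $i=n-w$, and law $Q$ for $i>n-w$. Outside an event of probability $o(1)$, the absence of an alarm at $(n,w)$ implies that there are fewer than $r$ hits and that*
$$\sum_{i>n-w,\ X_i\notin A}\log g(X_i)\le(1+7\eta)\log n.\tag{5}$$

*Proof.* We have $P(A)\le1/t_J\le n^{-\kappa/2}$. By Markov's inequality, with probability $1-o(1)$ at most $n^{1-\kappa/3}$ observations lie in $A$. The set $A$ agrees $(P+Q)$-a.e. with a member of $\mathcal A$, and the same bound holds for that member. So if (T1) fails, there are fewer than $r$ hits.

For $1\le j<J$ let $B_j\in\mathcal A_j$ have the same trace as $A_j=\{g>t_j\}$ on $X_1,\dots,X_{N_j}$. Apply the net theorem (F2) with accuracy $N_j^{-1/2}$. Since $N_j\ge M^8$ and $J=O(\log M)$, with probability $1-o(1)$,
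$$P(A_j\triangle B_j)\le M^{-4}a_j^{-2}\qquad\text{for all }j.\tag{6}$$
Condition on the observations with $i\le n/2$, assume (6), and let $h$ be the corresponding function (2). Put $f=g^\lambda/h$ outside $A$ and $f=1$ on $A$. Then
$$Qf+Ph=Q(A)+\int_Ah\,dP+\int_{A^c}\Big(\frac{g^{1+\lambda}}h+h\Big)dP.$$

At a point $x$ with $g(x)\in I_j$, compare the last integrand with its value when $h(x)$ is replaced by $v_j$.

* If $h(x)<v_j$, then $x\in A_j\setminus B_j$, and the excess is at most $g^{1+\lambda}/h\le a_j^2M^2$.
* If $h(x)=v_i>v_j$, then $x\in B_i\setminus A_i$, and the excess is at most $v_i\le a_i$.

By (6) the integral of the excess is at most $J/M^2\le1/M$. On $A$ we have $h\le t_J^\lambda\le g^\lambda$. Using (1) and $Pg^\lambda\le1$, we obtain
$$Qf+Ph\le Q(A)+\int_{A^c}g\,dP+Pg^\lambda+\frac2M\le2+\frac2M.$$
Therefore $(Qf\cdot Ph)^w\le(1+1/M)^{2M}\le e^2$. By Markov's inequality, with probability $1-o(1)$,
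$$\prod_{i>n-w}\big(f(X_i)\,Ph\big)\le n^\eta.\tag{7}$$

The terms of $\bar h$ lie in $[M^{-2},n^\kappa]$, and all but at most $M+1$ of them come from $P$. Chebyshev's inequality gives $\bar h\le Ph+n^{-1/4}\le(1+1/M)Ph$ with probability $1-o(1)$. If this and (7) hold and there are fewer than $r$ hits, then
$$\prod_{i>n-w}\frac{h(X_i)}{\bar h}\ \ge\ e^{-1}n^{-\eta}\prod_{i>n-w}h(X_i)f(X_i)\ \ge\ e^{-1}n^{-\eta}M^{-2r}\prod_{i>n-w,\ X_i\notin A}g(X_i)^\lambda.$$
Since $eM^{2r}\le n^\eta$, the failure of (T2) bounds the sum in (5) by $(1+\eta)(1+5\eta)\log n\le(1+7\eta)\log n$. ∎

## 5 Solution

### 5.1 General classes

**Theorem 1.** *Let $\mathcal A$ be pointwise measurable.*

*(a) Let its VC dimension be at most $k<\infty$, and let $\varepsilon>0$. There are $C,c>0$, depending only on $k$ and $\varepsilon$, such that the rule (4) satisfies*
$$\mathbf P\big(\theta\le\tau^*\le\theta+(1+\varepsilon)d+C\big)\ \ge\ 1-C\big(1-V_d(P,Q)\big)^{1+c}-o(1)\tag{8}$$
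*as $q\to0$, uniformly over $(P,Q)\in\mathcal P(\mathcal A)$ and $0\le d\le\exp(c\sqrt{\log(1/q)})$. In particular, the left side is at least $V_d-o(1)$ whenever $V_d\ge1-C^{-1/c}$.*

*(b) If the VC dimension is infinite, then (8) fails for every choice of $\varepsilon,C,c$ and of the rules, already for $d=0$.*

*Proof.* Part (b) follows from Lemma 2. We prove (a). Since $(1+8\eta)/(1-\eta)<1+12\eta$, we can fix positive integers $K_0,K$ with
$$(K_0+1)(1+8\eta)\le(K-r)(1-\eta),\qquad K+1\le(1+12\eta)K_0.\tag{9}$$
Put $C=K2^K$, $c=\min(c_0/2,1/K_0)$, $b=\lceil(d+1)/K_0\rceil$ and $w=Kb$. Then $w\le(1+\varepsilon)d+K$.

By Lemma 3, $\mathbf P(\tau^*<\theta)=o(1)$. Also $q^{-1/2}\le\theta\le q^{-1-\eta/2}$ with probability $1-o(1)$. Fix $\theta=\nu$ in this range and put $n=\nu+w-1$. For small $q$ we have $w\le M_n$. It suffices to bound the probability that there is no alarm at $(n,w)$.

Divide the last $w$ observations into $K$ blocks of length $b$. Let $Z_s$ be the sum of $\log g(X_i)$ over block $s$. These variables are i.i.d. with values in $(-\infty,\infty]$. Put
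$$\beta=\mathbf P_\nu\big(Z_1+\dots+Z_{K_0}\le(1-\eta)\log n\big).$$
Lemma 1 with $j=K_0b\ge d+1$ and $y=n^{1-\eta}$ gives
$$\beta\le1-V_d+(2d+1)qn^{1-\eta}=1-V_d+o(1).\tag{10}$$

Let $Z_s'$ be the sum defining $Z_s$ with the hits omitted. Since $\int_{A^c}g^{-1}dQ\le1$, the integral of $e^{-Z_s'}$ over the event that the hits of block $s$ occupy a prescribed set of positions is at most $1$. Hence
$$\mathbf P_\nu\big(\text{fewer than }r\text{ hits},\ Z'_s<-(\eta/K)\log n\big)\le(M+1)^rn^{-\eta/K}=o(1).$$
Combine this with Lemma 4. Outside an event of probability $o(1)$, the absence of an alarm implies that at least $K-r$ blocks contain no hit and that
$$\sum_s(Z_s')_+\le(1+8\eta)\log n.$$

In a block without hits $Z_s'=Z_s$. By (9), the $K_0+1$ smallest values of $(Z_s)_+$ among these blocks have sum at most $(1-\eta)\log n$. Thus there are

* one block with $Z_s\le(1-\eta)K_0^{-1}\log n$, and
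* $K_0$ other blocks whose values $Z_s$ have sum at most $(1-\eta)\log n$.

For a fixed choice of the blocks these two events are independent. The second has probability $\beta$. The first has probability at most $\beta^{1/K_0}$, because its occurrence in each of $K_0$ blocks implies an event of probability $\beta$. There are at most $K2^K$ choices. The probability of no alarm is therefore at most $C\beta^{1+1/K_0}+o(1)$, and (10) gives (8). ∎

We do not claim that the range of $d$ in Theorem 1 is the widest possible. For exponential tilts it can be extended to all windows that are short compared with $\mathbf E\theta=1/q$.

**Corollary 1.** *Let $\mathcal V$ be a finite-dimensional space of measurable functions, and consider all pairs of equivalent measures with $\log g\in\mathcal V$. For each $\varepsilon>0$ there are $C,c>0$ and rules depending only on $\mathcal V,\varepsilon,q,d$ for which (8) holds uniformly over these pairs as $q(d+1)\to0$.*

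*Proof.* For every $b$, the level sets of the likelihood ratio of $b$ observations have the form $\{\sum_{i\le b}v(x_i)>t\}$ with $v\in\mathcal V$. These sets form a pointwise measurable class of dimension at most $k=\dim\mathcal V+1$. Take $K_0,K,b,C,c$ as above, and treat consecutive groups of $b$ observations as single observations.

The index $\theta'$ of the group containing $\theta$ is geometric with parameter $q'=1-p^b\sim bq\to0$. Apply (4), with $q'$, to the groups, and stop at the end of the selected group. Repeat the preceding proof with $w=K$, $n=\theta'+K$ and one group per block. Lemma 4 allows the group $\theta'$ to have a mixed law. Inequality (10) follows from Lemma 1 for the original sequence, because $(2d+1)q=O(q')$. By (9), the delay in original time is at most $(K+1)b\le(1+\varepsilon)d+C$. ∎

### 5.2 Monotone likelihood ratio and unchanged precision

We now find the loss when the window is not enlarged. The auxiliary notation of Sections 4 and 5.1 is no longer in force. Let $\mathcal M$ be the set of all pairs on the real line with nondecreasing $g$, and put
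$$e_d(q)=\sup_\tau\ \inf_{(P,Q)\in\mathcal M}\frac{\mathbf P(|\theta-\tau|\le d)}{V_d(P,Q)}.$$

Ties between observations are broken by independent uniform variables $\xi_n$. Put
$$U_n=P\big((X_n,\infty)\big)+(1-\xi_n)P(\{X_n\}),\qquad Y_n=-\log U_n.$$
The likelihood ratio is a.s. a nonincreasing function of $U_n$. Hence $U_n$ is sufficient, and $V_d$ may be computed from the sequence $(Y_n)$. So may the success probability of any rule based on ranks.

Before the change $U_n$ is uniform and $Y_n$ is standard exponential. After the change $U_n$ has a concave distribution function. By Khinchine's representation (F4), $Y_n$ is then distributed as a standard exponential variable plus an independent random *shift* with values in $[0,\infty]$.

Let $m=d+1$. For $x\in[0,\infty]^m$ let $\mathbf P^x$ be the model in which the first $m$ post-change shifts are $x_1,\dots,x_m$ in uniformly random order. Let $v(x)$ be the informed value in this model, and let $u(x)$ be the success probability of a given rank rule. Each pair in $\mathcal M$ gives a mixture of these models, and its informed value is at most the corresponding average of $v(x)$. Consequently
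$$u(x)\ge\rho\,v(x)\ \text{ for all }x\quad\Longrightarrow\quad e_d(q)\ge\rho.\tag{11}$$

A *record* is an observation larger than all earlier ones.

**Theorem 2.** *Let $s_0=q$ and $s_r=qr\sum_{j\ge r}p^j/j$ for $r\ge1$. For every $q\in(0,1)$,*
$$e_0(q)=\max_{r\ge0}s_r.$$
*If $r$ attains the maximum, it is minimax to stop at the first record after time $r$. No rule guarantees more even on the pairs in $\mathcal M$ with $V_0=1$. Moreover,*
$$\lim_{q\to0}e_0(q)=\max_{a>0}\ a\int_a^\infty\frac{e^{-t}}t\,dt\approx0.2815.$$

*Proof.* *Lower bound.* Put $z=e^{-x}$, so that $U_\theta$ is uniform on $[0,z]$. For $z>0$ let $\sigma$ be the first $n$ with $U_n\le z$. Every rule satisfies
$$\mathbf P^x(\tau=\theta)=\frac qz\sum_np^{n-1}\mathbf P_\infty(\tau=n,\ U_n\le z)\le\frac qz\,\mathbf E_\infty p^{\sigma-1}=\frac q{q+pz}.$$
So $v(x)\le q/(q+pz)$, which is also true for $z=0$.

Let $r$ maximize $s_r$. If $r=0$, the rule stops at once and $u(x)=q\ge s_0v(x)$. Let $r\ge1$ and $\theta=j+1>r$. With probability $r/j$ there is no record at the times $r+1,\dots,j$. Independently of this, $X_\theta$ is a record with probability
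$$\int_0^1(1-zt)^j\,dt=\mathbf E\frac1{1+\mathrm{Bin}(j,z)}\ge\frac1{1+jz}.$$
Jensen's inequality gives
$$u(x)\ge\sum_{j\ge r}\frac{qrp^j}j\cdot\frac1{1+jz}\ge\frac{s_r}{1+zrp^r/s_r}.$$
By maximality $0\le s_r-s_{r-1}=s_r/r-qp^{r-1}$, that is, $rp^r/s_r\le p/q$. Thus $u(x)\ge s_rq/(q+pz)\ge s_rv(x)$, and (11) applies.

*Upper bound.* Fix a rule $\tau$, an integer $T$ and $\gamma>0$. Let $\varphi_n(x_1,\dots,x_n)$ be the conditional probability that $\tau=n$ given the data. Colour each $T$-element subset of $\mathbb N$ by the list of the numbers $\lfloor\varphi_n/\gamma\rfloor$, for all $n\le T$ and all orderings of the subset. By Ramsey's theorem there is an infinite $I\subset\mathbb N$ whose $T$-element subsets all have one colour.

Any $n\le T$ distinct points of $I$ can be completed by $T-n$ larger points of $I$. So their relative order determines $\varphi_n$ up to $\gamma$. Replace $\varphi_n$ by its infimum over the tuples in $I$ with the same relative order. The new functions still sum to at most $1$ along each ordering, so they define a rank rule $\sigma$.

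Let $P$ be uniform on the first $N$ points of $I$, and let $Q$ be concentrated at a larger point of $I$. This pair lies in $\mathcal M$ and has $V_0=1$. In a continuous i.i.d. sequence, time $n$ is a record time with probability $1/n$, independently of the earlier ranks. Therefore
$$\mathbf P(\tau=\theta)\le p^T+\gamma+T^2/N+\mathbf E\big[\sigma qp^{\sigma-1};\ \sigma\text{ is a record time}\big],$$
where the expectation refers to such a sequence.

In this stopping problem a record at time $n$ pays $nqp^{n-1}$, and waiting for the next record pays $s_n$ on average. The first amount is at least the second exactly when $\sum_{i\ge0}p^{i+1}/(n+i)\le1$, a condition which persists as $n$ grows. The rewards are bounded and tend to zero. By the monotone case theorem [5, Chapter 3], it is optimal to stop at the first record satisfying this condition, so the expectation is at most $\max_rs_r$. Let $N\to\infty$, and then $T\to\infty$ and $\gamma\to0$.

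*The limit.* With $\mu=-\log p$, comparison of the sum with an integral gives $0\le s_r-qr\int_{\mu r}^\infty e^{-t}t^{-1}dt\le q$ for $r\ge1$. Since $q/\mu\to1$, the limit follows. ∎

In particular, the additive constant in the window of (8) cannot be omitted.

**Theorem 3.** *For every fixed $d\ge1$, as $q\to0$,*
$$e_d(q)\sim(d+1)!\left(\frac{d\,\log\log(1/q)}{\log(1/q)}\right)^d.$$
*This value is attained asymptotically by the rank rule defined before Lemma 7.*

*Proof.* The upper bound is Lemma 6. The lower bound follows from Lemma 7 and (11). ∎

## Appendix: Lemmata

We use the following known facts.

**(F1)** A class of VC dimension at most $k$ has at most $(N+1)^k$ traces on $N$ points [3].

**(F2)** Let $\mathcal A_0$ be countable and of dimension at most $k$. Let $A$ be measurable, $0<\gamma<1$ and $N\ge8/\gamma$. The probability that some $B\in\mathcal A_0$ with $P(A\triangle B)>\gamma$ has the same trace as $A$ on $N$ independent points from $P$ is at most $2(2N+1)^k2^{-\gamma N/2}$ [3, Appendix A2].

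**(F3)** For finitely many positive numbers, the average of the products over all $w$-element subsets is at most the $w$-th power of the arithmetic mean.

**(F4)** A variable on $[0,1]$ with concave distribution function is distributed as the product of a uniform variable and an independent variable on $[0,1]$ [7, Section V.9].

**(F5)** Let the $n$-th event of a sequence depend on the terms $n-d,\dots,n$ of an independent sequence, and let it have probability at most $\alpha'(1-\alpha')^{2d}$. By the local lemma [1, Lemma 5.1.1], the probability that none of $j$ such events occurs is at least $(1-\alpha')^j$.

From now on $d\ge1$ is fixed, $q\to0$, and
$$m=d+1,\qquad L=\log(1/q),\qquad\ell=\log L,\qquad\rho=m!\,(d\ell/L)^d.$$
The sign $\gtrsim$ hides a positive constant depending only on $d$.

Suppose that a rule raises its alarm on events as in (F5), each of probability at most $\alpha$ before the change, where $\alpha\to0$ and $\alpha/q\to\infty$. Taking $\alpha'\sim\alpha$ in (F5), we get
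$$\mathbf P(\tau\ge\theta)\ge\sum_\nu qp^{\nu-1}(1-\alpha')^{\nu-1}=(1-o(1))\,q/\alpha.\tag{12}$$

For $x\in[0,\infty]^m$ put $S=\sum x_i$. Call $x$ *spread* if the numbers $0,x_1,\dots,x_m$ are finite and pairwise at least $\ell^2$ apart.

**Lemma 5.** *For all $x$, $\ v(x)\le\min\big(1,(2d+1)e^{S-L}\big)$. If $x$ is spread, every rule satisfies*
$$\mathbf P^x(\theta-d\le\tau<\theta+d)\le2d\,e^{S-L-\ell^2}.\tag{13}$$
*If in addition $S\ge L-\ell^{3/2}$, then $v(x)\le(1+o(1))\,e^{S-L}/m!$, uniformly in $x$.*

*Proof.* We may assume $S<\infty$. The ratio $\Lambda_m$ equals $e^S/m!$ times the number of permutations of $x$ lying coordinatewise below the observed vector. So $\Lambda_m\le e^S$, and Lemma 1 gives the first bound. For spread $x$ we have $\Lambda_d\le e^{S-\ell^2}$, and Lemma 1 gives (13).

For spread $x$, two permutations can lie below the observed vector only if some observation exceeds its shift by at least $\ell^2$. Hence $\mathbf P^x(\Lambda_m>e^S/m!)\le me^{-\ell^2}$. By Lemma 1, $\mathbf P^x(\tau=\theta+d)\le e^{S-L}/m!+me^{-\ell^2}$. Adding (13) proves the last claim. ∎

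**Lemma 6.** *We have $e_d(q)\le(1+o(1))\rho$.*

*Proof.* Put $H=L-\sqrt\ell$ and $a=qe^{H/2}$. Let $\mathcal X$ be the set of points $x$ of the simplex $\{x\ge0:\sum x_i=H\}$ such that
$$\Big|\sum n_ix_i-H\Big|\ge\ell^2$$
for all vectors of nonnegative integers $(n_i)\ne(1,\dots,1)$ with $\sum n_i\le m$. Apart from the zero vector, these finitely many linear forms are nonconstant on the simplex. So $\mathcal X$ has relative volume $1-O(\ell^2/L)$. It is symmetric, and its points are spread.

Let $P$ be standard exponential. For $x\in\mathcal X$ let $Q_x$ be the law whose shift equals $x_i$ with probability $e^{-x_i/2}$, $1\le i\le m$, and equals $0$ otherwise. Then $(P,Q_x)\in\mathcal M$. Let $G$ be the event that the first $m$ shifts form a permutation of $x$. It has probability $m!\,e^{-H/2}$.

The informed observer may stop as soon as the last $m$ observations lie above a permutation of $x$. If this rule has not stopped before $\theta$, it succeeds on $G$. By (12) with $\alpha=m!\,e^{-H}$,
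$$V_d(P,Q_x)\ge(1-o(1))\,a.\tag{14}$$

Now fix any rule $\tau$. A vector of shifts outside $G$, with sum $s$, has probability at most $e^{-s/2}$ and satisfies $|s-H|\ge\ell^2$. By Lemma 5 such vectors contribute to the success probability at most a constant times
$$\max_s\ e^{-s/2}\min(1,e^{s-L})=\max_s\ e^{-L/2-|s-L|/2}=o(a\rho).$$
By (13), success on $G$ with $\tau<\theta+d$ also contributes $o(a\rho)$.

It remains to consider $G\cap\{\tau=\theta+d\}$. Average over $x$ uniform on $\mathcal X$. The set $\{x\le y:\sum x_i=H\}$ is a reflected simplex of size $(\sum y_i-H)_+$. So, given $G$, the averaged likelihood ratio of the $m$ post-change observations at $y$ is at most
$$(1+o(1))\,e^HH^{-d}\Big(\sum y_i-H\Big)_+^d.$$
With $W_\nu=(X_\nu+\dots+X_{\nu+d}-H)_+$, the averaged contribution is at most
$$(1+o(1))\,m!\,aH^{-d}\sum_\nu p^{\nu-1}\mathbf E_\infty[W_\nu^d;\ \tau=\nu+d].$$
Put $z=d\ell+\ell^{3/4}$. By the formula for the gamma density, the last sum is at most
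$$z^d+q^{-1}\mathbf E_\infty[W_1^d;\ W_1>z]=z^d+O\big(q^{-1}z^dL^de^{-H-z}\big)=(1+o(1))z^d.$$
Thus for some $x\in\mathcal X$ the success probability of $\tau$ is at most $(1+o(1))a\rho$. Compare with (14). ∎

We now define the rank rule. Let $N_n$ be the number of earlier observations above $X_n$, let $\zeta_n$ be independent uniform variables, and put
$$\widehat Y_n=-\log\frac{N_n+\zeta_n}n,\qquad b_1=L+d\ell-\log\ell,\qquad b_2=L+(d-\tfrac12)\ell.$$
Stop at the first $n\ge m$ at which one of the following holds:

* $\widehat Y_{n-d}+\dots+\widehat Y_n\ge b_1$;
* this sum is at least $b_2$, and two of the numbers $0,\widehat Y_{n-d},\dots,\widehat Y_n$ differ by at most $2\ell^2$.

**Lemma 7.** *For this rule $u(x)\ge(1-o(1))\rho\,v(x)$, uniformly in $x\in[0,\infty]^m$.*

*Proof.* Before the change the $\widehat Y_n$ are independent standard exponential variables. The first condition then has probability $(1+o(1))q\ell/d!$. Given their sum, the $m$ variables are uniform on a simplex, so the second condition has probability $O(\ell^2L^{d-1}e^{-b_2})=o(q)$. Since $\mathbf P(\theta<1/(q\ell^2))\le\ell^{-2}$, (12) gives
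$$\mathbf P\big(\tau\ge\theta\ge1/(q\ell^2)\big)\ge(1-o(1))\,d!/\ell.$$

Fix $\theta=\nu\ge1/(q\ell^2)$. The variables $\widehat Y_\nu,\dots,\widehat Y_{\nu+d}$ depend on the pre-change sample only through its order statistics. They are therefore independent of the event $\{\tau\ge\nu\}$.

Let $F$ be the empirical distribution function of $U_1,\dots,U_{\nu-1}$, and put $L'=L-5\log\ell$. The process $F(t)/t$ is a martingale as $t$ decreases. By Kolmogorov's inequality, with probability $1-O(1/\ell)$ we have $|F(t)/t-1|\le1/\ell$ for all $t\in[e^{-L'},1]$. For $\nu\le n\le\nu+d$,
$$\frac{\nu-1}{\nu+d}F(U_n)\le e^{-\widehat Y_n}\le F(U_n)+\frac m\nu,$$
and $m/\nu=o(e^{-L'})$. So on this event, for a deterministic $\delta=o(1)$,
$$\widehat Y_n\ge\min(Y_n,L')-\delta,\qquad\text{and}\qquad|\widehat Y_n-Y_n|\le\delta\ \text{ if }Y_n\le L'.\tag{15}$$

The stopping conditions are symmetric. We may thus relabel the post-change variables as $Y_i=x_i+E_i$, $1\le i\le m$, where $x_1\ge\dots\ge x_m$ and the $E_i$ are independent standard exponential variables. If an event for $(E_i)$ has probability $\pi$ and, together with (15), forces a stopping condition at time $\theta+d$, then
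$$u(x)\ge(1-o(1))\,\pi\,d!/\ell.$$
Put $\Gamma=\sum E_i$ and $S'=\sum\min(x_i,L')$. We distinguish four cases and bound $v(x)$ by Lemma 5.

*Case 1: $S'>b_1+1$.* We may take $\pi=1$, and $\rho=o(1/\ell)$.

*Case 2: $S<L-\ell^{3/2}$.* Put $t=b_1+1-S\ge\ell^{3/2}$. Take the event that $t\le\Gamma\le t+1$ and all $E_i\le L'-S$. It forces the first condition. Since $t+1-(L'-S)=O(\ell)=o(t)$, the bounds on the $E_i$ hold with conditional probability $1-o(1)$ given $\Gamma$. Hence $\pi\gtrsim e^{-t}t^d$, and
$$u(x)\gtrsim e^{S-L}(\ell^{3/2}/L)^d\gtrsim\ell^{d/2}\rho\,v(x).$$

In the remaining cases $S\ge L-\ell^{3/2}$ and $S'\le b_1+1$.

*Case 3: $x$ is spread.* Each $\min(x_i,L')$ is at most $b_1+1-\ell^2<L'$, so $S=S'$. Put $t=(b_1+m\delta-S)_+$ and take the event $t\le\Gamma\le t+\ell$. On it each $Y_i$ is at most $b_1+1+\ell-\ell^2<L'$, so it forces the first condition. The gamma law has increasing hazard rate, whence $\pi=(1-o(1))\Pr(\Gamma\ge t)$.

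Put $S_*=\min(S,L+\sqrt\ell)$ and $t_*=b_1+m\delta-S_*$. Then $t_*\ge t$ and $t_*\ge(1-o(1))d\ell$. Since $\Pr(\Gamma\ge t_*)\ge e^{-t_*}t_*^d/d!$, we get
$$u(x)\ge(1-o(1))\,\rho\,e^{S_*-L}/m!.$$
If $S_*=S$, the last part of Lemma 5 gives the claim. Otherwise the right side exceeds $\rho$, and $v(x)\le1$.

*Case 4: $x$ is not spread.* Since $S'\ge\min(S,L')$, the number $t=(b_2+1-S')_+$ is $O(\ell^{3/2})$. Take the event that $t\le E_m\le t+1$ and $E_i\le1$ for $i<m$. Then $\pi\gtrsim e^{-t}$. For $i\ge2$ we have $x_i\le(b_1+1)/2$, so $Y_i\le L'$. By (15) the sum of the $\widehat Y_i$ is at least $S'+t-m\delta\ge b_2$.

If $x_1+1\le L'$, each $\widehat Y_i$ is within $t+2=o(\ell^2)$ of $x_i$, so the second condition holds. If $x_1+1>L'$, then $x_m\le S'-L'+1=O(\ell)$. In that case $0\le\widehat Y_m\le2\ell^2$, and the second condition holds again. Finally, $e^{-t}\gtrsim e^{L'-b_2}\min(1,e^{S-L})$. Hence
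$$u(x)\gtrsim\ell^{-6}L^{1/2-d}\,v(x),$$
and $\rho=o(\ell^{-6}L^{1/2-d})$. ∎

## References

[1] N. Alon, J. H. Spencer, *The Probabilistic Method*, 4th ed., Wiley, 2016.

[2] S. Bhattacharyya, A. Ramdas, Optimal distribution-free sequential change detection with conformal martingales, arXiv:2609.27179, 2026.

[3] A. Blumer, A. Ehrenfeucht, D. Haussler, M. K. Warmuth, Learnability and the Vapnik–Chervonenkis dimension, *J. ACM* 36 (1989) 929–965.

[4] T. Bojdecki, Probability maximizing approach to optimal stopping and its application to a disorder problem, *Stochastics* 3 (1979) 61–71.

[5] Y. S. Chow, H. Robbins, D. Siegmund, *Great Expectations: The Theory of Optimal Stopping*, Houghton Mifflin, 1971.

[6] J. Correa, P. Dütting, F. Fischer, K. Schewior, Prophet inequalities for i.i.d. random variables from an unknown distribution, *Proc. ACM Conference on Economics and Computation*, 2019.

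[7] W. Feller, *An Introduction to Probability Theory and Its Applications*, Vol. II, 2nd ed., Wiley, 1971.

[8] L. Gordon, M. Pollak, A robust surveillance scheme for stochastically ordered alternatives, *Ann. Statist.* 23 (1995) 1350–1375.

[9] R. C. Littell, J. L. Folks, Asymptotic optimality of Fisher's method of combining independent tests, *J. Amer. Statist. Assoc.* 66 (1971) 802–806.

[10] S. Moran, M. Snir, U. Manber, Applications of Ramsey's theorem to decision tree complexity, *J. ACM* 32 (1985) 938–949.

[11] G. V. Moustakides, Multiple optimality properties of the Shewhart test, *Sequential Anal.* 33 (2014) 318–344.

[12] M. Pollak, A. M. Krieger, Shewhart revisited, *Sequential Anal.* 32 (2013) 230–242.

[13] E. L. Presman, I. M. Sonin, The best choice problem for a random number of objects, *Theory Probab. Appl.* 17 (1972) 657–668.

[14] N. Puchkin, V. Shcherbakova, A contrastive approach to online change point detection, *Proc. AISTATS*, 2023.

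[15] A. Ramdas, A complete characterization of sequential testability and change detectability in i.i.d. models, arXiv:2609.05752, 2026.

[16] A. Saha, A. Ramdas, Non-partitioned e-detectors for nonparametric sequential change detection, arXiv:2607.28322, 2026.

[17] W. Sarnowski, K. Szajowski, Unspecified distribution in single disorder problem, arXiv:0903.5341, 2009.

[18] A. N. Shiryaev, On optimum methods in quickest detection problems, *Theory Probab. Appl.* 8 (1963) 22–46.

[19] A. Tajer, J. Heydari, Probability-maximizing change detection: finite-window optimality, arXiv:2609.02570, 2026.

[20] A. W. van der Vaart, J. A. Wellner, *Weak Convergence and Empirical Processes*, Springer, 1996.

[21] V. Vovk, I. Nouretdinov, A. Gammerman, Conformal e-testing, *Pattern Recognition*, 2025.
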